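\documentclass[a4paper,fleqn,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A polynomial-time approximation scheme for global optimization of higher-order eigenfrequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the $(k+1)$-th smallest generalized eigenvalue of design-dependent stiffness and mass matrices under convex constraints. For $k=0$, all Karush--Kuhn--Tucker (KKT) points are known to be global optima. For $k=1$, we show that the problem is already NP-hard. Nevertheless, for every fixed $k$ and $\eps>0$, a randomized algorithm attains $1-\eps$ times the global optimum in polynomial time. The algorithm is a random walk driven by Lagrange multipliers of semidefinite programs. The exponent of its running time is $O(k/\eps)$, which is optimal under the Gap Exponential Time Hypothesis. We also determine which sets of variable inertias preserve global optimality of KKT points in network design.
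\end{abstract}

\noindent\textbf{Keywords:} semidefinite programming; eigenvalue optimization; topology optimization; approximation scheme\\
\textbf{MSC 2020:} 90C22, 90C26, 68W25

\section{Introduction}

Raising a natural frequency of prescribed order is a classical task of structural optimization \cite{olhoff76,grandhi93,du07}. For the lowest frequency of a truss, the global optimum is well understood. It can be computed by semidefinite programming (SDP) \cite{ohsaki99,achtziger07}, and the objective function is pseudoconcave \cite{nishioka23}. Much less is known for higher frequencies. The usual methods are local; they use eigenvalue sensitivities \cite{du07} or solve an SDP on the eigenspaces of the current design \cite{men10}. Global methods for a general ordered eigenvalue are designed for a small number of design variables \cite{mengi14,kangal18}. To our knowledge, no polynomial-time method has been shown to approach the global optimum, even for the second frequency.

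Our starting point is the work of Nishioka and Kanno \cite{nk25}. They proved that all KKT points of the nonconvex SDP
\begin{equation}\tag{P}\label{p}
\underset{x,\,y}{\mathrm{minimize}}\ \ y\qquad \mathrm{subject\ to}\ \ A(x,y)\succeq0,\ \ B(x)\succeq0
\end{equation}
are global optima if $A$ and $B$ are differentiable and concave in $x$, and $A$ is strictly increasing in the scalar $y$. Their class contains the lowest-frequency problem. It also contains the maximization of the second eigenvalue of a power network, provided that all inertias vary by one common factor, and they ask what happens without this restriction. That question is the simplest case of a more general one: how much of the tractability of \eqref{p} survives above the bottom of the spectrum?

We obtain the following answers.
\begin{itemize}
\item For each fixed $k$, maximizing the $(k+1)$-th eigenvalue admits a randomized polynomial-time approximation scheme (Theorem~\ref{thm_main}). Both stiffness and mass may depend on the design, and several eigenvalues can be treated at once. No spectral gap or simplicity of eigenvalues is assumed.
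\item If each element mass varies by a bounded factor, the number of restarts is polylogarithmic in the number of elements. The exponent of the running time is then independent of $k$ and of the accuracy $\eps$.
\item In general, the exponent $O(k/\eps)$ is optimal under the Gap Exponential Time Hypothesis (Theorem~\ref{thm_low}). Constant-factor approximation is NP-hard for general affine mass matrices, and also for frequency gaps (Theorem~\ref{thm_inapprox}).
\item In network design, the restriction on inertias in \cite{nk25} is necessary for every connected graph, in the sense of Theorem~\ref{thm_kkt}. Without it, we give a sharp bound on the suboptimality of KKT points.
\end{itemize}

The algorithm searches for a subspace of codimension $k$. On a fixed subspace, the problem has the form \eqref{p}. If the subspace is poor, the Lagrange multiplier is correlated with the lowest $k$ modes of an optimal design. The difficulty is that we know neither these modes nor the mass matrix in which the correlation is measured. We encode both by nonnegative weights on one explicit finite set, and use the multiplier as the covariance of a random walk on the weights.

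Several ingredients come from elsewhere. The multiplicative update is a discrete form of Eldan's stochastic localization \cite{eldan13}, and random walks steered by SDP solutions were used by Bansal \cite{bansal10}. Our encoding of the modes is modeled on leverage-score sampling \cite{drineas08}. The closest results on KKT points that we know are in robust statistics, where stationary points of the norm of a reweighted covariance matrix are shown to be approximately optimal \cite{cheng20,zhu20}. Section~\ref{sec_rel} uses the same decomposition of the variance as \cite{zhu20}.

We state the problem in Section~\ref{sec_prob} and describe applications in Section~\ref{sec_app}. The approximation scheme is given in Section~\ref{sec_glob} and the lower bounds in Section~\ref{sec_low}. Section~\ref{sec_rel} treats KKT points, and Section~\ref{sec_conc} lists the remaining questions.

\subsection*{Notation and definitions}

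\begin{itemize}
\item For symmetric matrices, $\succeq$ and $\succ$ refer to the Loewner order, and $\ang{A,B}=\tr(AB)$.
\item For $M\succ0$, the eigenvalues of the pencil $Kv=\lambda Mv$ are $\lambda_1(K,M)\le\lambda_2(K,M)\le\cdots$, counted with multiplicity.
\item $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $\log$ is the natural logarithm.
\end{itemize}

\begin{dfn}[relative entropy]
For nonnegative vectors $w^*$ and $w$, not necessarily normalized, let
\[
D(w^*\|w)=\sum_\alpha\Big(w^*_\alpha\log\frac{w^*_\alpha}{w_\alpha}-w^*_\alpha+w_\alpha\Big),
\]
where the logarithmic term is zero if $w^*_\alpha=0$. Every summand is nonnegative.
\end{dfn}

\section{Problem setting}\label{sec_prob}

Let $(K_s(x),M_s(x))$ be a pencil of order $n_s$, and let $0\le k_s<n_s$ be an integer, for $s=1,\ldots,S$. Our problem is
\begin{equation}\tag{Q}\label{q}
\underset{x\in\cC}{\mathrm{maximize}}\quad \Lambda(x):=\min_{s=1,\ldots,S}\lambda_{k_s+1}(K_s(x),M_s(x)).
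\end{equation}
Its optimal value is denoted by $\Lambda^*$. Put $n=\sum_sn_s$ and $k=\sum_sk_s$, and let $K(x)$ and $M(x)$ be the block-diagonal matrices with blocks $K_s(x)$ and $M_s(x)$. The basic case is $S=1$.

\begin{asm}\label{asm}\
\begin{enumerate}[(a)]
\item The set $\cC=\{x\in\R^m\mid B(x)\succeq0\}$ is compact, $B$ and $K$ are affine, and $K(x)\succeq0$ on $\cC$.
\item The mass matrix is given in the form
\[
M(x)=\sum_{j=1}^N\mu_j(x)\,a_ja_j^\top .
\]
The vectors $a_j$ span $\R^n$, and $a_j$ is supported in a single block $s(j)$. The functions $\mu_j$ are affine, with given bounds $0<\underline\mu_j\le\mu_j(x)\le\overline\mu_j$ on $\cC$.
\item All data are rational. Either $\cC$ is a polytope given by linear inequalities, or we are given a ball contained in $\cC$ and a ball containing $\cC$. A point $x^0\in\cC$ with $\Lambda(x^0)>0$ is given.
\end{enumerate}
\end{asm}

We write $\ell$ for the binary length of the input and $\kappa=\max_j\overline\mu_j/\underline\mu_j$ for the \emph{mass contrast}, which may be exponential in $\ell$. Condition (b) says that the mass matrix is assembled from elements with positive coefficients. Condition (c) serves only to bound the running time. If $k=0$, then \eqref{q} has the form \eqref{p} with $A(x,y)=K(x)+yM(x)$, so we assume $k\ge1$.

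\section{Applications}\label{sec_app}

\subsection{Higher-order eigenfrequency optimization}

A truss with cross-sectional areas $x_e$ has the stiffness matrix $\sum_ex_eK_e$ and the mass matrix $M_0+\sum_ex_eM_e\succ0$, where all coefficient matrices are positive semidefinite \cite{achtziger07,nk25}. Typical constraints are $0<x_{\min}\le x_e\le x_{\max}$ and a volume bound $l^\top x\le V_0$. Gaussian elimination writes $M_0$ and each $M_e$ as a positive combination of rational matrices $aa^\top$. Hence Assumption~\ref{asm}(b) holds with $\kappa\le x_{\max}/x_{\min}$, and \eqref{q} with $S=1$ maximizes the square of the $(k+1)$-th frequency. The stiffness matrix may be singular. For example, the first elastic frequency of an unsupported space truss corresponds to $k=6$.

Minimum-volume design under several lower bounds $\lambda_{k_s+1}\ge\bar\lambda_s>0$ is also covered. Use one copy of the pencil for each bound, with the stiffness divided by $\bar\lambda_s$. Represent the volume bound by the scalar pencil $(V_0,l^\top x)$, and try the values of $V_0$ in a geometric sequence. If the bounds are feasible, this gives a design that meets each of them up to the factor $1-\eps$, with volume at most $1+O(\eps)$ times the least feasible volume.

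\subsection{Network design with variable inertias}\label{sec_net}

Consider a connected graph with $n\ge2$ nodes, line susceptances $b_{ij}>0$, and node inertias $h_i>0$. Its Laplacian is defined by $q^\top L(b)q=\sum_{ij}b_{ij}(q_i-q_j)^2$, where the sum is over the edges. The connectivity measure of \cite{guo18,nk25} is
\[
\lambda_2(b,h):=\lambda_2(L(b),\diag(h)).
\]
Maximizing it over a convex set of pairs $(b,h)$ is an instance of \eqref{q} with $k=1$ and $N=n$. The inertias may vary independently, and the constraints may couple them to $b$.

For later use, let $\tM(h)=\diag(h)-hh^\top/(\one^\top h)$. This is the Laplacian of the complete graph with weights $h_ih_j/(\one^\top h)$, and $q^\top\tM(h)q=\min_{c\in\R}\sum_ih_i(q_i-c)^2$. The Rayleigh principle gives
\begin{equation}\label{net}
\lambda_2(b,h)=\max\{\lambda\mid L(b)\succeq\lambda\tM(h)\}.
\end{equation}

\section{Approximation of the global optimum}\label{sec_glob}

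Throughout this section, $1/\eps\ge2$ is an integer, and
\[
R=10^k\lceil\log_2(80k^2N\kappa/\eps)\rceil,\qquad H=R\min\{\kappa,N\}.
\]

\begin{thm}\label{thm_main}
Under Assumption~\ref{asm}, there is a randomized algorithm that returns a point $x\in\cC$ in time
\[
H^{O(k/\eps)}\,\ell^{O(1)}
\]
such that $\Lambda(x)\ge(1-\eps)\Lambda^*$ with probability at least $2/3$. The implied constants are absolute. In particular, for fixed $k$ and $\eps$, the time is at most a constant times $\ell^{O(k/\eps)}$. If $\kappa$ is also bounded, it is at most a constant times $\ell^{O(1)}$.
\end{thm}

The main task is to find $x$ with $\Lambda(x)\ge1-\eps$ when $\Lambda^*\ge1$. We prepare three lemmas for it.

\subsection{The problem on a fixed subspace}

Let $W\in\R^{k\times n}$ be block diagonal with blocks of size $k_s\times n_s$, and let the columns of $V$ be a basis of $\ker W$. The kernel has codimension at most $k_s$ in block $s$. By the Courant--Fischer theorem,
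\begin{equation}\label{cf}
V^\top(K(x)-\lambda M(x))V\succeq0\quad\Longrightarrow\quad\Lambda(x)\ge\lambda .
\end{equation}

\begin{lem}\label{lem_alt}
For rational $W$, one of the following can be found in time polynomial in $\ell$, $1/\eps$, and the length of $W$:
\begin{enumerate}[(i)]
\item a point $x\in\cC$ with $\Lambda(x)\ge1-\eps$;
\item rational vectors $q_1,\ldots,q_n\in\ker W$, not all zero, with
\begin{equation}\label{cert}
\sum_{i=1}^nq_i^\top\big(K(x)-(1-\eps/2)M(x)\big)q_i\le0\qquad\text{for all }x\in\cC.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Compute a rational $V$, and put $F(x)=V^\top(K(x)-(1-3\eps/4)M(x))V$. Since $M(x)\succeq\sum_j\underline\mu_ja_ja_j^\top\succ0$, we can compute a rational $\beta>0$ of polynomial length with $(\eps/4)V^\top M(x)V\succeq\beta I$ on $\cC$. The minimax theorem gives
\[
v:=\max_{x\in\cC}\lambda_1(F(x),I)=\min_{Y\succeq0,\ \tr Y=1}\ \max_{x\in\cC}\ang{F(x),Y}.
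\]
Both sides are convex optimization problems over sets with known inner and outer balls in their affine hulls. The ellipsoid method therefore finds feasible solutions with error at most $\beta/2$ in polynomial time \cite[Chapter~4]{gls88}. Here the inner maximum is evaluated by the same method, and exact feasibility is obtained by a small move toward the center of the inner ball.

Let $x$ be such a solution of the left side. If $F(x)+\beta I\succeq0$, then (i) holds by \eqref{cf}. Otherwise $v<-\beta/2$, and such a solution $Y$ of the right side satisfies $\ang{F(x'),Y}\le0$ for all $x'\in\cC$. Hence
\[
\ang{V^\top(K(x')-(1-\eps/2)M(x'))V,\,Y}\le-\beta\qquad\text{for all }x'\in\cC.
\]
The left side remains negative if $Y$ is replaced by $XX^\top$, where $X$ is a rational approximation of $Y^{1/2}$ with polynomially many digits. The columns of $VX$, padded with zero vectors, satisfy (ii).
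\end{proof}

\begin{rmk}
In exact arithmetic, a single KKT point suffices. Consider \eqref{p} with $A(x,y)=V^\top(K(x)+yM(x))V$, and let $(\bar x,\bar y)$ be a KKT point with multiplier $Z$ for this constraint. The proof in \cite{nk25} shows that $Z\ne0$ and $\ang{A(x,\bar y),Z}\le0$ on $\cC$. If $-\bar y\ge1-\eps$, then $\bar x$ satisfies (i). Otherwise a factorization $VZV^\top=\sum_iq_iq_i^\top$ gives (ii).
\end{rmk}

\subsection{Encoding the unknown modes}

Let $I_s\subseteq\{1,\ldots,k\}$ be the set of rows of $W$ that belong to block $s$. An \emph{atom} is a triple $\alpha=(j,\sigma,z)$, where $1\le j\le N$, $\sigma$ is an integer power of two, $z\in\mathbb{Z}^k$ is supported in $I_{s(j)}$, and
\[
\frac{\underline\mu_j}{4k^2}\le\sigma^2\le\frac{20N\overline\mu_j}{\eps},\qquad 0<\|z\|^2\le4k.
\]
Write $a_\alpha=a_j$ and $\theta_\alpha=\sigma z$, and let $\cA$ be the set of atoms. The number of choices of $z$ is at most
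\[
\sum_{z\in\mathbb{Z}^k}e^{(4k-\|z\|^2)/8}\le\big(e^{1/2}(1+\sqrt{8\pi})\big)^k\le10^k .
\]
Thus each $j$ has at most $R$ atoms, and $|\cA|\le RN$. A vector $w\in\R^\cA$ of nonnegative weights defines the block-diagonal matrix
\[
W(w)=\sum_{\alpha\in\cA}w_\alpha\theta_\alpha a_\alpha^\top .
\]

For $\alpha=(j,\sigma,z)$, let $w'_\alpha=\underline\mu_j/(R\|\theta_\alpha\|^2)$ if this number is at least $1/(RN)$, and let $w'_\alpha=0$ otherwise. Define the initial weights and three constants by
\begin{equation}\label{const}
w^0_\alpha=\max\Big\{w'_\alpha,\frac1{RN}\Big\},\qquad
\omega=\frac{\eps}{20RN},\qquad\Gamma=6k^2N,\qquad\Delta=\lfloor5k\log H\rfloor.
\end{equation}
Since $w'_\alpha\le4k^2/R$, we have $\sum_\alpha w'_\alpha\le4k^2N$ and $\sum_\alpha w^0_\alpha\le\Gamma$. Also $w^0_\alpha\ge\omega$.

The next lemma shows that the modes of any design can be represented by weights of small entropy relative to $w^0$.

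\begin{lem}\label{lem_enc}
Let $x^*\in\cC$ and $M^*=M(x^*)$. Let $U\in\R^{n\times k}$ be block diagonal with blocks of size $n_s\times k_s$, and suppose that $U^\top M^*U=I$. Then there is $w^*\ge0$ such that, for all $q\in\R^n$,
\begin{align}
&\|(W(w^*)-U^\top M^*)q\|^2\le\frac\eps8\,q^\top M^*q,\label{mean}\\
&\sum_\alpha w^*_\alpha\|\theta_\alpha\|^2(a_\alpha^\top q)^2\le\frac94\,q^\top M^*q.\label{second}
\end{align}
Moreover, every nonzero $w^*_\alpha$ is at least $\omega$, $\sum_\alpha w^*_\alpha\le\Gamma$, and $D(w^*\|w^0)\le\Delta$.
\end{lem}

\begin{proof}
Put $\mu_j=\mu_j(x^*)$, $u_j=U^\top a_j$, and $\pi_j=\mu_j\|u_j\|^2$. Then $u_j$ is supported in $I_{s(j)}$, and
\[
U^\top M^*=\sum_j\mu_ju_ja_j^\top,\qquad\sum_j\pi_j=k.
\]
Call $j$ \emph{large} if $\pi_j\ge\eps/(20N)$, and \emph{small} otherwise.

Let $j$ be large. Choose the power of two $\sigma$ with $1/2<\sigma\sqrt k\|u_j\|\le1$. Then $\mu_j/(4k\pi_j)<\sigma^2\le\mu_j/(k\pi_j)$, so $\sigma$ is in the range allowed for $j$. Round each coordinate of $\sqrt k\,u_j/\|u_j\|$ randomly up or down to an integer, preserving its mean. The resulting vector $\zeta$ is supported in $I_{s(j)}$ and satisfies $\|\zeta\|\le2\sqrt k$ and $\mathbb{E}\|\zeta\|^2\le5k/4$. For this $\sigma$, define
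\[
\hat f_{(j,\sigma,z)}=\frac{\mu_j\|u_j\|}{\sigma\sqrt k}\Pr(\zeta=z).
\]
Set $\hat f_\alpha=0$ for all atoms not obtained in this way. Summing over the atoms of a large $j$, we get
\begin{equation}\label{perj}
\sum\hat f_\alpha\theta_\alpha=\mu_ju_j,\qquad
\sum\hat f_\alpha\|\theta_\alpha\|^2\le\frac54\mu_j,\qquad
\sum\hat f_\alpha\le2\pi_j.
\end{equation}

Let $\cA_0=\{\alpha\mid\hat f_\alpha<\omega\}$. Let $f$ be zero on $\cA_0$ and equal to $\hat f$ elsewhere, and put $w^*=w'+f$. Its nonzero entries are at least $\omega$, and their sum is at most $4k^2N+2k\le\Gamma$. The part $w'$ contributes at most $\sum_j\underline\mu_j(a_j^\top q)^2\le q^\top M^*q$ to the left side of \eqref{second}. Together with \eqref{perj}, this proves \eqref{second}.

The symmetry $z\mapsto-z$ gives $W(w')=0$. Hence
\[
(U^\top M^*-W(w^*))q=\sum_{j\text{ small}}\mu_ju_j\,a_j^\top q+\sum_{\alpha\in\cA_0}\hat f_\alpha\theta_\alpha\,a_\alpha^\top q.
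\]
By the Cauchy--Schwarz inequality, the squared norm of this vector is at most
\[
\Big(\sum_{j\text{ small}}\pi_j+\sum_{\cA_0}\hat f_\alpha\Big)
\Big(\sum_{j\text{ small}}\mu_j(a_j^\top q)^2+\sum_{\cA_0}\hat f_\alpha\|\theta_\alpha\|^2(a_\alpha^\top q)^2\Big)
\le\frac{\eps}{10}\cdot\frac54\,q^\top M^*q.
\]
This proves \eqref{mean}.

It remains to bound the entropy. If $w'_\alpha>0$, then $w^0_\alpha=w'_\alpha$, and the summand of $D(w^*\|w^0)$ is
\[
(w^0_\alpha+f_\alpha)\log(1+f_\alpha/w^0_\alpha)-f_\alpha\le f_\alpha\log(1+f_\alpha/w^0_\alpha).
\]
If $w'_\alpha=0$, the summand is at most $f_\alpha\log(1+f_\alpha/w^0_\alpha)+1/(RN)$. In both cases $w^0_\alpha\ge\underline\mu_j/(R\|\theta_\alpha\|^2)$ and $w^0_\alpha\ge1/(RN)$. Thus \eqref{perj} yields
\[
f_\alpha/w^0_\alpha\le\min\{5R\kappa/4,\ 2kRN\}\le2kH.
\]
Since $H\ge10^k$, we conclude that $D(w^*\|w^0)\le1+2k\log(1+2kH)\le1+4k\log H\le\Delta$.
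\end{proof}

\subsection{A random walk on the weights}\label{sec_walk}

The walk can be defined for any finite set $\cA$, numbers $\delta,\omega\in(0,1]$ and $\Gamma,\Delta\ge1$, and a positive integer $r$. Set
\begin{align*}
&\gamma=4/\delta,\qquad\eta=\delta/(4\Gamma),\qquad\tau=2^{-\lceil2(\Delta+3)/\omega\rceil},\\
&T_0=\lceil2r|\cA|\eta^{-2}\rceil\,\lceil\log_2(2\Gamma/\tau)\rceil,\qquad
T=2T_0\lceil3+2\gamma\Delta\rceil,\qquad\rho=1/(4\gamma\Gamma T).
\end{align*}
Start from $w=w^0$, where $w^0_\alpha\ge\omega$ and $\sum_\alpha w^0_\alpha\le\Gamma$. Repeat the following steps at most $T$ times.
\begin{enumerate}[Step 1.]
\item Present $w$ to an oracle. It either declares \emph{success}, which ends the walk, or returns $\phi^1,\ldots,\phi^r\in\R^\cA$ with $\sum_\alpha w_\alpha\phi^i_\alpha=0$ for every $i$.
\item Set $\phi^i_\alpha=0$ wherever $w_\alpha=0$. Stop if all $\phi^i$ vanish. Otherwise scale them by a common factor so that $\max_{i,\alpha}|\phi^i_\alpha|=\eta$.
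\item Draw $i\in\{1,\ldots,r\}$ and $\xi\in\{-1,1\}$ uniformly and independently. Multiply each $w_\alpha$ by $1+\xi\phi^i_\alpha$.
\item Round each $w_\alpha$ down to a multiple of $\rho\tau$.
\item Replace each $w_\alpha<\tau$ by zero.
\end{enumerate}
Step 3 preserves $\sum_\alpha w_\alpha$, so this sum never increases. Steps 4 and 5 control the length of the numbers and the duration of the walk.

\begin{lem}\label{lem_walk}
Let $w^*\ge0$ have all its nonzero entries at least $\omega$, and let $\sum_\alpha w^*_\alpha\le\Gamma$ and $D(w^*\|w^0)\le\Delta$. Suppose that every family returned by the oracle satisfies
\begin{equation}\label{corr}
\sum_{i=1}^r\Big(\sum_\alpha w^*_\alpha\phi^i_\alpha\Big)^2\ge\delta\sum_{i=1}^r\sum_\alpha w^*_\alpha(\phi^i_\alpha)^2>0.
\end{equation}
Then the walk ends with success with probability at least $e^{-\gamma\Delta}/4$.
\end{lem}

\begin{proof}
For the analysis, we also stop the walk just before Step 5 would delete an index with $w^*_\alpha>0$. Call this event a \emph{loss}. Until a loss occurs, Step 2 preserves \eqref{corr} and does not stop the walk. Thus the walk ends with success, with a loss, or after $T$ updates. Consider the potential
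\[
G(w)=\exp\Big(-\gamma\Big[D(w^*\|w)+\sum_\alpha w^0_\alpha-\sum_\alpha w_\alpha\Big]\Big).
\]
It is a constant multiple of $\prod_\alpha w_\alpha^{\gamma w^*_\alpha}$. Along the walk we have $G(w)\le e^{-\gamma D(w^*\|w)}\le1$, and initially $G(w^0)\ge e^{-\gamma\Delta}$.

We first show that Step 3 does not decrease the conditional expectation of $G$. Put
\begin{align*}
g_i&=\sum_\alpha w^*_\alpha\phi^i_\alpha,& v_i&=\sum_\alpha w^*_\alpha(\phi^i_\alpha)^2,\\
d_i&=\gamma\sum_\alpha w^*_\alpha\artanh\phi^i_\alpha,& c_i&=-\frac\gamma2\sum_\alpha w^*_\alpha\log\big(1-(\phi^i_\alpha)^2\big).
\end{align*}
Step 3 multiplies $G$ by $\exp(\xi d_i-c_i)$. For $|t|\le1/2$, we have $-\log(1-t^2)\le4t^2/3$ and $|\artanh t-t|\le|t|^3/2$. Since $v_i\le\Gamma\eta^2$, it follows that
\[
0\le c_i\le\frac23\gamma v_i\le\frac16,\qquad
|d_i-\gamma g_i|\le\frac{\gamma\eta v_i}2\le\frac\gamma4\sqrt{\delta v_i}.
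\]
The triangle inequality in $\R^r$ and \eqref{corr} give
\[
\sum_id_i^2\ge\frac9{16}\gamma^2\delta\sum_iv_i=\frac94\gamma\sum_iv_i.
\]
Therefore the expected factor is
\[
\frac1r\sum_ie^{-c_i}\cosh d_i\ge\frac1r\sum_i\Big(1-c_i+\frac5{12}d_i^2\Big)
\ge1+\frac\gamma r\Big(\frac{15}{16}-\frac23\Big)\sum_iv_i\ge1.
\]
After Step 3, every positive weight is at least $\tau/2$. Hence Step 4 multiplies $G$ by at least $(1-2\rho)^{\gamma\Gamma}$. Step 5, when it is executed, does not change $G$. The final value of the potential thus satisfies
\begin{equation}\label{Gend}
\mathbb{E}\,G_{\mathrm{end}}\ge(1-2\rho)^{\gamma\Gamma T}G(w^0)\ge\frac12e^{-\gamma\Delta}.
\end{equation}

At a loss, some $\alpha$ has $w^*_\alpha\ge\omega$ and $w_\alpha<\tau$. This summand alone gives $D(w^*\|w)\ge\omega(\log(\omega/\tau)-1)\ge\Delta+1$. Since $\gamma\ge4$, we then have $G_{\mathrm{end}}\le e^{-\gamma\Delta}/8$.

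To bound the duration, let $\Psi(w)=\sum_{\alpha:\,w_\alpha>0}\log(2w_\alpha/\tau)$. Between iterations, $0\le\Psi\le|\cA|\log(2\Gamma/\tau)$. The conditional expected change in Step 3 is
\[
\frac1{2r}\sum_{i,\alpha}\log\big(1-(\phi^i_\alpha)^2\big)\le-\frac{\eta^2}{2r}.
\]
All summands of $\Psi$ are nonnegative after Step 3, so Steps 4 and 5 together do not increase $\Psi$. Given any history, the expected number of further updates is therefore at most $T_0$. By Markov's inequality, another $2T_0$ updates occur with conditional probability at most $1/2$. Hence $T$ updates occur with probability at most $2^{-3-2\gamma\Delta}\le e^{-\gamma\Delta}/8$.

Since $G\le1$, the three cases give $\mathbb{E}\,G_{\mathrm{end}}\le\Pr(\text{success})+e^{-\gamma\Delta}/4$. Comparing this with \eqref{Gend} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

Run the walk on the set of atoms, with the data \eqref{const}, $\delta=\eps/18$, and $r=nk$. The oracle applies Lemma~\ref{lem_alt} to $W(w)$. In case (i), it declares success and outputs $x$. In case (ii), it returns
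\[
\phi^{(i,t)}_\alpha=(\theta_\alpha)_t\,a_\alpha^\top q_i\qquad(i=1,\ldots,n,\ t=1,\ldots,k).
\]
These vectors are allowed in Step 1, because $\sum_\alpha w_\alpha\phi^{(i,t)}_\alpha=(W(w)q_i)_t=0$. We may pad the family with zero vectors to make $r$ a power of two, so that Step 3 needs only fair coins.

Suppose that $\Lambda(x^*)\ge1$ for some $x^*\in\cC$, and put $M^*=M(x^*)$. Let block $s$ of $U$ consist of the lowest $k_s$ eigenvectors of the pencil $s$ at $x^*$, normalized so that $U^\top M^*U=I$. Their eigenvalues are nonnegative, and all other eigenvalues are at least one. Hence
\[
K(x^*)\succeq M^*-M^*UU^\top M^*.
\]
Fix the vector $w^*$ that Lemma~\ref{lem_enc} gives for $x^*$ and $U$. It is used only in the analysis.

Consider any answer $q_1,\ldots,q_n$ in case (ii), and put $E=\sum_iq_i^\top M^*q_i>0$. The last inequality and \eqref{cert} at $x^*$ give
\[
\sum_i\|U^\top M^*q_i\|^2\ge\frac\eps2E.
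\]
By \eqref{mean} and the triangle inequality,
\[
\sum_{i,t}\Big(\sum_\alpha w^*_\alpha\phi^{(i,t)}_\alpha\Big)^2=\sum_i\|W(w^*)q_i\|^2
\ge\Big(\sqrt{\eps/2}-\sqrt{\eps/8}\Big)^2E=\frac\eps8E.
\]
In particular, $\sum_{i,t}\sum_\alpha w^*_\alpha(\phi^{(i,t)}_\alpha)^2$ is positive. By \eqref{second}, it is at most $9E/4$. Thus \eqref{corr} holds with $\delta=\eps/18$. By Lemma~\ref{lem_walk}, one run finds a point with $\Lambda(x)\ge1-\eps$ with probability at least
\begin{equation}\label{prob}
\tfrac14e^{-\gamma\Delta}\ge\tfrac14H^{-360k/\eps}.
\end{equation}

The quantities $|\cA|$, $T$, and $\log(1/(\rho\tau))$ are polynomial in $\ell$, $10^k$, and $1/\eps$. After each iteration the weights are multiples of $\rho\tau$ bounded by $\Gamma$. Hence one run takes time polynomial in $\ell$, $10^k$, and $1/\eps$. If $\Lambda^*\ge1$, then $\lceil8H^{360k/\eps}\rceil$ independent runs contain a success with probability at least $1-e^{-2}>2/3$.

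Finally, we remove the normalization. The number $\Lambda(x^0)$ is a positive root of a rational polynomial of polynomial length. Also, $K$ is bounded on $\cC$ and $M(x)\succeq\sum_j\underline\mu_ja_ja_j^\top$. Thus $2^{-P(\ell)}\le\Lambda^*\le2^{P(\ell)}$ for a fixed polynomial $P$. Cover this interval by a geometric sequence of ratio $1+\eps/2$. For each of its $O(P(\ell)/\eps)$ terms $\lambda$, apply the procedure above to $K/\lambda$ with accuracy $\eps/2$. Return the point found for the largest successful $\lambda$, or $x^0$ if there is none. One term lies in $[\Lambda^*/(1+\eps/2),\Lambda^*]$. With probability at least $2/3$, the output therefore satisfies
\[
\Lambda(x)\ge\frac{1-\eps/2}{1+\eps/2}\Lambda^*\ge(1-\eps)\Lambda^*.
\]
Halving $\eps$ at most doubles $H$, so the total time is $H^{O(k/\eps)}\ell^{O(1)}$. For fixed $k$ and $\eps$, we have $H=O(\ell^2)$ in general and $H=O(\log(2N))$ for bounded $\kappa$. This gives the last two assertions.\qed

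\begin{rmk}
A design output by a run is always certified by \eqref{cf}; randomness affects only whether one is found. The bound \eqref{prob} does not involve the stiffness matrices or the number of design variables. For bounded mass contrast, refining the mesh affects it only through $\log N$.
\end{rmk}

\section{Limits of approximation}\label{sec_low}

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH); see \cite[Conjecture~2.5]{chalermsook17}. It provides constants $c_0>0$ and $\beta_0\in(0,1)$ with the following property. No algorithm running in time $O(2^{c_0\nu})$ distinguishes, with probability $2/3$, satisfiable 3-SAT formulas with $\nu$ clauses from those in which every assignment violates more than $\beta_0\nu$ clauses.

\begin{thm}\label{thm_low}
Consider the task of finding $x\in\cC$ with $\Lambda(x)\ge(1-\eps)\Lambda^*$ under Assumption~\ref{asm}, where $S=1$, $K$ is a graph Laplacian, $M$ is diagonal, and $\cC$ is a polytope.
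\begin{enumerate}[(a)]
\item The task is NP-hard for $k=1$ if $1/\eps$ is part of the input and is written in unary.
\item Under Gap-ETH, there are $c,\eps_0>0$ such that, for every fixed $k\ge1$ and $\eps\le\eps_0$, no randomized algorithm solves the task with probability $2/3$ in time $O(\ell^{ck/\eps})$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $r$ be a positive integer with $t:=kr\ge2$, and let $\mathcal{G}$ be a graph on $d$ vertices. By adding vertices adjacent to all others, we may assume $d\ge2t$. Introduce variables $y^1,\ldots,y^k\in\R^d$, put $y=\sum_iy^i$, and impose
\[
y^i\ge0,\qquad\one^\top y^i=r,\qquad y\le\one,\qquad y_u+y_v\le1\ \text{ for each edge $uv$ of }\mathcal{G}.
\]
These constraints hold for $y^i=(r/d)\one$. The network is the disjoint union of $k$ complete graphs on $d$ nodes. Copy $i$ has inertias and variable edge weights
\[
h^i=\frac{y^i}{2r}+\frac{\one}{2d},\qquad b^i_{uv}\ge\frac1{4d^2},\qquad\sum_{u<v}b^i_{uv}\le\frac12.
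\]
Assumption~\ref{asm} holds, and the $(k+1)$-th eigenvalue is $\min_i\lambda_2(b^i,h^i)$.

We have $\one^\top h^i=1$. Taking traces in \eqref{net} gives $\lambda_2(b^i,h^i)\le1/(1-\|h^i\|^2)$. Equality holds for the feasible weights $b^i_{uv}=h^i_uh^i_v/(1-\|h^i\|^2)$. Hence
\[
\Lambda^*=\max_{y^1,\ldots,y^k}\ \min_i\Big(1-\frac3{4d}-\frac{\|y^i\|^2}{4r^2}\Big)^{-1}.
\]
Put $g=1-3/(4d)-1/(4r)\in(0,1)$. If $\mathcal{G}$ has an independent set of size $t$, split it into $k$ sets of size $r$ and use their indicator vectors. This gives $\Lambda^*\ge1/g$.

Suppose instead that all independent sets have size at most $(1-\beta)t$, where $0<\beta\le1/2$. For any feasible $y$, the set $J=\{v\mid y_v>1/2\}$ is independent. Thus
\[
\sum_i\|y^i\|^2\le\|y\|^2\le\frac t2+\frac12\sum_{v\in J}y_v\le\Big(1-\frac\beta2\Big)t.
\]
Some $i$ has $\|y^i\|^2\le(1-\beta/2)r$, and so
\[
\Lambda^*\le\frac1{g+\beta/(8r)}\le\Big(1-\frac\beta{9r}\Big)\frac1g.
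\]
An approximate solution with $\eps\le\beta/(10r)$ distinguishes the two cases, since $\Lambda(x)$ can be compared with a rational number in polynomial time. With $k=1$ and $\beta=1/t$, this decides the independent set problem and proves (a).

For (b), take $\beta=\beta_0/2$ and $r=\lfloor\beta/(10\eps)\rfloor$. If $\eps_0$ is small, then $r\ge2$ and $k/\eps\le20t/\beta$. We use the standard graph of partial assignments \cite{fglss96,chalermsook17}. Split the $\nu\ge t$ clauses of a formula into $t$ groups of size at most $\lceil\nu/t\rceil$. Create a vertex for each satisfying assignment of the variables of each group, and join conflicting assignments. A satisfiable formula gives an independent set of size $t$. Conversely, an independent set of size greater than $(1-\beta)t$ gives an assignment violating at most $\beta t\lceil\nu/t\rceil\le\beta_0\nu$ clauses.

For fixed $t$, we have $d=O(8^{\nu/t})$. Hence both $\ell$ and the time of the reduction are $O(2^{C\nu/t})$ for an absolute constant $C$. An algorithm as in (b) would decide the gap problem in time $O(2^{C\nu/t}+2^{20cC\nu/\beta})$. This contradicts Gap-ETH when $c$ and $\eps_0$ are small enough.
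\end{proof}

These instances have $\kappa\le d+1$. Thus the exponent of $\kappa$ in Theorem~\ref{thm_main} is also optimal up to a constant factor. We next show that the scheme cannot be extended to general mass matrices or to frequency gaps.

\begin{thm}\label{thm_inapprox}
Each of the following is NP-hard to approximate within any constant factor:
\begin{enumerate}[(a)]
\item Problem \eqref{q} with $S=k=1$, when Assumption~\ref{asm}(b) is weakened to the condition that $M$ is affine and positive definite on $\cC$;
\item maximizing $\lambda_2(K(x),I)/\lambda_1(K(x),I)$ over a box on which the affine matrix $K(x)$ is positive definite.
\end{enumerate}
\end{thm}

\begin{proof}
We reduce from the NP-complete partition problem. Given a vector $c$ of $d$ positive integers, it asks whether $c^\top z=0$ for some $z\in\{-1,1\}^d$. Let $\tau\in(0,1)$. In both reductions, the optimum is at least $1/\tau$ if a partition exists. Otherwise it is bounded by a polynomial in $d$ and $\|c\|$ that does not depend on $\tau$. A sufficiently small $\tau$ of polynomial length then proves the claim.

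(a) Let $\cC$ be the set of $d\times d$ matrices $X\succeq0$ with unit diagonal, parametrized by their off-diagonal entries. Put $K=I$ and $M=\diag(X,c^\top Xc)+\tau I$. The objective is $1/(\tau+\zeta)$, where $\zeta$ is the second largest eigenvalue of $\diag(X,c^\top Xc)$. A partition $z$ gives $\zeta=0$ at $X=zz^\top$.

Conversely, suppose that $\zeta\le1/(4\,\one^\top c)$. The largest eigenvalue of $X$ is at least one. Hence $c^\top Xc\le\zeta$, and $0\preceq X-vv^\top\preceq\zeta I$ for some $v$. It follows that $|c^\top v|\le\sqrt\zeta$ and $1-\zeta\le|v_i|\le1$. The sign vector $z$ of $v$ satisfies $|c^\top z|\le\sqrt\zeta+\zeta\,\one^\top c<1$, so it is a partition. Without a partition, the optimum is therefore at most $4\,\one^\top c$.

(b) For $x\in[0,1]^d$, let $K(x)-\tau I$ be the matrix of the following quadratic form in $(q_0,q)\in\R\times\R^d$:
\[
\sum_{i=1}^d\big(x_i(q_i-q_0)^2+(1-x_i)(q_i+q_0)^2\big)+(c^\top q)^2.
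\]
Restriction to $q_0=0$ shows that $\lambda_2\ge1$. For a partition $z$, the form with $x=(\one+z)/2$ vanishes at $(1,z)$, so $\lambda_1=\tau$.

Suppose that there is no partition, and let $\zeta^2$ be the value of the form at $(q_0,q)$, with $\zeta\ge0$. A sign vector $z$ of $q$ satisfies $\|q-|q_0|z\|\le\zeta$. Hence $|q_0|\le|q_0|\,|c^\top z|\le(1+\|c\|)\zeta$, and $q_0^2+\|q\|^2=O(d\|c\|^2\zeta^2)$. Thus $1/\lambda_1=O(d\|c\|^2)$, while $\lambda_2=O(d+\|c\|^2)$.
\end{proof}

\section{Relation to global optimality of KKT points}\label{sec_rel}

We return to the question of \cite{nk25} on the network problem of Section~\ref{sec_net}. Fix a connected graph and a nonempty compact convex set $\cH\subset(0,\infty)^n$ of inertia vectors. Call $\cC$ \emph{admissible} if it is a compact convex set of positive pairs $(b,h)$ whose projection onto $h$ is $\cH$.

Let the columns of $V$ be a basis of $\one^\perp$. By \eqref{net}, the design problem is the nonconvex SDP
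\begin{equation}\label{nsdp}
\underset{(b,h)\in\cC,\ y\in\R}{\mathrm{minimize}}\ \ y\qquad\mathrm{subject\ to}\ \ V^\top(L(b)+y\tM(h))V\succeq0.
\end{equation}
The constraint is strictly increasing in $y$, but it is not concave in $h$ for $y<0$.

Write $p=h/(\one^\top h)$ and $p'=h'/(\one^\top h')$. The derivative of $\tM$ at $h$ in the direction $h'$ is the matrix $\tM_p(h')$ given by
\begin{equation}\label{var}
q^\top\tM_p(h')q=\sum_ih'_i(q_i-p^\top q)^2=q^\top\tM(h')q+(\one^\top h')\big((p-p')^\top q\big)^2.
\end{equation}
In particular, $\tM_p(h)=\tM(h)$. Put $\lambda=-y$, and express stationarity through the normal cone of $\cC$. A feasible point of \eqref{nsdp} is then a KKT point if there is $Z\succeq0$ with $Z\one=0$ such that
\begin{subequations}\label{kkt}
\begin{align}
&\ang{\tM(h),Z}=1,\qquad\ang{L(b)-\lambda\tM(h),Z}=0,\label{kkt1}\\
&\ang{L(b')-\lambda\tM_p(h'),Z}\le0\qquad\text{for all }(b',h')\in\cC.\label{kkt2}
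\end{align}
\end{subequations}
Feasibility and \eqref{kkt1} imply $\lambda=\lambda_2(b,h)$. Define
\[
\chi(\cH)=\max_{h,h'\in\cH}\ \sum_{i=1}^n\frac{p_i^2}{p'_i}.
\]
We have $\chi(\cH)\ge1$, with equality exactly when all vectors in $\cH$ are proportional.

\begin{thm}\label{thm_kkt}\
\begin{enumerate}[(a)]
\item For every admissible $\cC$, each KKT point of \eqref{nsdp} satisfies $\lambda_2(b,h)\ge\Lambda^*/\chi(\cH)$.
\item If the graph is complete, equality holds in (a) for some admissible $\cC$ and some KKT point.
\item For any connected graph, all KKT points are globally optimal for all admissible $\cC$ if and only if all vectors in $\cH$ are proportional.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The Cauchy--Schwarz inequality gives
\[
\big((p-p')^\top q\big)^2\le\Big(\sum_i\frac{p_i^2}{p'_i}-1\Big)\sum_ip'_i(q_i-{p'}^\top q)^2,
\]
with equality if $q_i-p_i/p'_i$ is constant. By \eqref{var}, $\tM_p(h')\preceq\chi(\cH)\tM(h')$. For any $(b',h')\in\cC$, we obtain from \eqref{net} and \eqref{kkt2} that
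\[
\lambda_2(b',h')\ang{\tM(h'),Z}\le\ang{L(b'),Z}\le\lambda\,\chi(\cH)\ang{\tM(h'),Z}.
\]
Since $\ang{\tM(h'),Z}>0$, this proves (a).

The other two parts use one construction. Given $b>0$ and $h\in\cH$, let $\lambda=\lambda_2(b,h)$, and choose a nonzero $q\perp\one$ with $L(b)q=\lambda\tM(h)q$. Let $\cC$ consist of all $(b',h')$ with $h'\in\cH$, all entries of $b'$ in $[\beta,1/\beta]$, and
\begin{equation}\label{half}
q^\top L(b')q\le\lambda\,q^\top\tM_p(h')q.
\end{equation}
This inequality is linear in $(b',h')$, and its right side has a positive minimum on $\cH$. For small $\beta>0$, the set $\cC$ is therefore admissible. It also contains $(b,h)$ and any prescribed positive pair that satisfies $h'\in\cH$ and \eqref{half}. The point $(b,h)$ satisfies \eqref{kkt} with $Z$ a multiple of $qq^\top$.

(b) We may assume $\chi(\cH)>1$. Let $h$ and $h'$ attain this maximum. Choose $b$ and $b'$ with $L(b)=\tM(h)$ and $L(b')=\chi(\cH)\tM(h')$. Then $\lambda=1$, and we may take for $q$ the projection of $(p_i/p'_i)_i$ onto $\one^\perp$. The pair $(b',h')$ satisfies \eqref{half} with equality and has the value $\chi(\cH)$.

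(c) Sufficiency follows from (a). For necessity, take $h,h'\in\cH$ with $p\ne p'$, and fix a spanning tree. A probability vector is determined by its sums over the sides of the tree edges. Hence some tree edge $e$ cuts off a set of nodes whose indicator vector $u$ satisfies $(p-p')^\top u\ne0$. Let $b^t$ have weight $1$ on $e$, weight $1/t$ on the other tree edges, and weight $t$ on the remaining edges.

Let $t\downarrow0$, and let $q^t\perp\one$ be a unit minimizer of $q^\top L(b^t)q/q^\top\tM(h)q$. Testing with $u$ gives $\lambda_2(b^t,h)\le(1+O(t))/(u^\top\tM(h)u)$. The differences of $q^t$ across the tree edges other than $e$ must therefore tend to zero. Every limit point of $q^t$ is thus a nonzero multiple of $u$ plus a constant vector. The contribution of the edge $e$ gives the matching lower bound, and so $\lambda_2(b^t,h)\to1/(u^\top\tM(h)u)$. The same limit formula holds for $h'$.

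Apply the construction to $(b^t,h)$ and $q^t$. The pair $(c_tb^t,h')$ satisfies \eqref{half} with equality for
\[
c_t=\frac{(q^t)^\top\tM_p(h')q^t}{(q^t)^\top\tM(h)q^t}.
\]
By the limits above and \eqref{var},
\[
\frac{\lambda_2(c_tb^t,h')}{\lambda_2(b^t,h)}\longrightarrow\frac{u^\top\tM_p(h')u}{u^\top\tM(h')u}>1.
\]
For small $t$, the KKT point $(b^t,h)$ is therefore not globally optimal.
\end{proof}

\begin{rmk}
Part (c) concerns guarantees that hold for all convex constraints with a given set of inertias. A particular constraint set may still have only globally optimal KKT points. Since $\sum_ip_i^2/p'_i=1+\sum_i(p_i-p'_i)^2/p'_i$, the loss in (a) is of second order in the relative variation of the inertias.
\end{rmk}

\section{Conclusion}\label{sec_conc}

Global optimality of KKT points fails at the second eigenvalue, but the multipliers of the class \eqref{p} still carry enough information for global optimization. They yield an approximation scheme for an eigenfrequency of any fixed order, whose exponent is optimal up to a constant factor under Gap-ETH.

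The result is a complexity guarantee. Its constants are large, and we have not tested the algorithm numerically. We do not know whether the scheme can be made deterministic, or whether the factor $2^{O(k^2/\eps)}$ in its running time can be reduced. Stiffness matrices that depend nonlinearly on the design, as in frames and penalized density models, are outside Assumption~\ref{asm}.

\end{document}
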